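\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Numerical Chattering of the Vector Sign Function:\\ Invariant Measure, Stable Cycles and Chaotic Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the chattering of the explicit Euler scheme for the sliding mode law $\Sign(y)=y/\|y\|$ in dimension at least two, under a constant disturbance whose ratio to the gain is $a\in(0,1)$. The scheme preserves an explicit infinite measure. Almost every orbit either becomes recurrent or collapses onto the axis of the disturbance. There are $2$-cycles off this axis, and they are stable if and only if $a\ne1/2$. For almost every $a$ we find the exact rate of collapse and prove that the collapsing set has positive measure but empty interior. For almost every $a$ the chattering also has positive topological entropy, which cannot happen with the componentwise sign function. The chaotic orbits persist in sliding mode observers for set-valued Lur'e systems at a regular equilibrium, when the output is normalized and the step is small.
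\end{abstract}

\section{Introduction}
Sliding mode observers reject a bounded matched uncertainty by means of a discontinuous output injection. When they are discretized, the discontinuity produces a fast oscillation called chattering. Adly and Le \cite{AL} considered the set-valued Lur'e system
\begin{equation}\label{plant}
\dot\chi=A\chi+B\omega+f_1(\chi,u)+f_2(\chi,u)\theta,\qquad \omega\in-\mathcal F(C\chi),
\end{equation}
with output $F\chi\in\R^p$, monotone $\mathcal F$ and unknown $\theta$. They proved exponential convergence of the observer
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\tilde\chi}\in A\tilde\chi+B\tilde\omega-Le_y+f_1(\tilde\chi,u)-\beta P^{-1}F^T\Sign(e_y),\\[1mm]
\tilde\omega\in-\mathcal F(C\tilde\chi-Ke_y),\qquad e_y=F(\tilde\chi-\chi),
\end{array}\right.
\end{equation}
under passivity and matching conditions (see \cite{AHL} for unmatched uncertainties). They also proposed a continuous substitute $\Sign_\delta$, which equals $\Sign$ outside a ball whose radius is a guiding function $\delta(t)$.

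Their Example 1 tests these laws on the model $\dot y\in d-\beta\Sign(y)$. There $\Sign$ is seen to chatter less than the componentwise function $\sign$, and this is attributed to its having only one point of discontinuity. We ask: \emph{what motion does this single point of discontinuity produce?}

Let $d$ be constant, apply the explicit Euler scheme with step $h$, and put $x=y/(h\beta)$ and $\mu=d/\beta$. The step disappears, and we are left with
\begin{equation}\label{T}
x_{k+1}=T(x_k),\qquad T(x)=x+\mu-\frac{x}{\|x\|},\qquad a:=\|\mu\|\in(0,1).
\end{equation}
With $\sign$ in place of $\Sign$ the answer is elementary. Each coordinate ends in an interval on which it follows a circle rotation, so the steady state is a translation of a torus and has zero entropy.

Periodic steady states of discretized relay laws were studied in \cite{GY,QXZ}, and for several inputs in \cite{YWGC}. Intersecting switching surfaces lead to piecewise translations \cite{JKS}. Chaos is known in sampled Filippov systems in which the plant supplies the expansion \cite{GK}, whereas the plant in \eqref{T} is an integrator. For multivariable homogeneous laws the order of the chattering amplitude is known \cite{LL}, and implicit schemes avoid numerical chattering \cite{AB}. The iteration \eqref{T} is also the herding algorithm \cite{W} with features on the unit sphere. We know of no earlier description of its dynamics for $p\ge2$ and $\mu\ne0$.

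Our starting point is that $T$ is injective, up to a null set, on an absorbing ball, where it preserves the measure $\dist(x,\R\mu)^{1-p}dx$. We then show that three regimes coexist for almost every $a$.
\begin{itemize}
\item \emph{Collapse.} A set of orbits of positive measure converges to the axis $\R\mu$. For Diophantine $a$, almost all of them do so at the exponential rate
\begin{equation}\label{kappa}
\kappa=\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big]>0.
\end{equation}
\item \emph{Transversal chattering.} There are $2$-cycles off the axis. They are stable unless the gain is exactly twice the norm of the disturbance. For small $a$, most orbits in the absorbing ball never collapse.
\item \emph{Chaotic bursts.} For $a$ in an open set of full measure, there are orbits that stay near the axis except for isolated bursts, and the waiting times can be chosen freely between two values. These orbits survive small perturbations, which lets us transfer them to \eqref{obs} at a regular equilibrium when $FP^{-1}F^T=I$.
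\end{itemize}

Section 2 collects the classical tools. Sections 3, 4 and 5 treat the three regimes in turn. Section 6 returns to the observer and the guiding function and gives two examples. Section 7 lists what remains open.

\section{Notations and mathematical background}
The following hypothesis holds throughout.\\

\noindent\textbf{Assumption 1:} $p\ge2$, and $\mu\in\R^p$ is constant with $0<a=\|\mu\|<1$.\\

We set $T(0)=\mu$, a choice that plays no role. The \emph{axis} is the line $\R\mu$. For $x\ne0$ we write
$$
r=\|x\|,\qquad \xi=\langle x,\mu\rangle/a=r\cos\vartheta,\qquad \eta=\dist(x,\R\mu)=r\sin\vartheta,\qquad \vartheta\in[0,\pi].
$$
An index $k$ refers to the point $x_k$. Along an orbit of $T$ that avoids the origin,
\begin{equation}\label{coord}
\xi_{k+1}=\xi_k+a-\cos\vartheta_k,\qquad \eta_{k+1}=|1-1/r_k|\,\eta_k,\qquad \|x_{k+1}-\mu\|=|r_k-1|.
\end{equation}
A point \emph{collapses} if $\eta_k\to0$. It is \emph{recurrent} if a subsequence of its orbit converges to it.

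We identify $J=[a-1,a+1)$ with the circle $\R/2\Z$. On the axis, and for $\xi\in J\setminus\{0\}$, the map $T$ is the rotation $R(\xi)=\xi+a-1$ of this circle. The number $a$ is \emph{Diophantine} if $\dist(ka,\Z)\ge\gamma k^{-\sigma}$ for some $\gamma,\sigma>0$ and all $k\ge1$. Almost every number is Diophantine, and so is every algebraic irrational.

\begin{lemma}\label{koksma}
Let $a$ be Diophantine. There are $C_*,\lambda>0$ with the following property. If $\xi_1,\dots,\xi_n\in J$ are, on the circle, within $1/n$ of $n$ consecutive points of an orbit of $R$, then every $\varphi$ of bounded variation on $J$ satisfies
$$
\Big|\frac1n\sum_{j=1}^n\varphi(\xi_j)-\frac12\int_J\varphi\Big|\le C_*n^{-\lambda}\operatorname{Var}(\varphi).
$$
\end{lemma}
This is Koksma's inequality with the discrepancy bound for Diophantine rotations \cite[Ch.~2, Theorems 3.2 and 5.1]{KN}, since moving the points by $1/n$ changes the discrepancy by $O(1/n)$.

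Stability always means Lyapunov stability.

\begin{lemma}\label{kam}
Let $S$ be a real analytic area-preserving planar map, defined near a fixed point with eigenvalues $e^{\pm i\alpha}$, $0<\alpha<\pi$.
\begin{itemize}
\item[(i)] {\rm(Birkhoff, Moser \cite{SM})} If $e^{ij\alpha}\ne1$ for $1\le j\le4$, then in a suitable analytic coordinate $S(w)=we^{i(\alpha+\tau|w|^2)}+O(|w|^4)$ with $\tau\in\R$. If $\tau\neq0$, the point is stable.
\item[(ii)] {\rm(R\"ussmann \cite{Ru})} If $\alpha/2\pi$ is Diophantine, the point is stable.
\item[(iii)] {\rm(Sim\'o \cite{Si})} Suppose that $e^{iq\alpha}=1$ and $S^q$ is not the identity. Write $S^q(X,Y)=(X',Y')$ as $X'=X+\partial_2G(X,Y')$, $Y=Y'+\partial_1G(X,Y')$. The point is stable if and only if $G$ has a strict local extremum there.
\end{itemize}
\end{lemma}

\begin{lemma}[Moser's small twist theorem \cite{SM}]\label{twist}
Consider maps of a closed annulus into the cylinder, of the form
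$$
(\mathcal I,\phi)\mapsto(\mathcal I+a^2g_1,\ \phi+a\nu(\mathcal I)+a^2g_2).
$$
Assume that $\nu$ is analytic with $\nu'\neq0$, and that $g_1,g_2$ are analytic in $(\mathcal I,\phi,a)$ up to $a=0$. If every simple closed curve around the annulus meets its image, then for all small $a>0$ one such curve is invariant.
\end{lemma}

\section{The invariant measure and the convergence analysis}
Let $\Omega=\{x:\|x-\mu\|<1\}$ and $\ell=-\log\eta$. Define
\begin{equation}\label{m}
dm=\eta^{1-p}\,dx=d\xi\,d\ell\,dv=\frac{dr\,d\vartheta\,dv}{\sin\vartheta},
\end{equation}
where $dv$ is the surface measure on the unit sphere of $\mu^\perp$. The measure $m$ has the same null sets as Lebesgue measure, and $m(\Omega)=\infty$. Let $\Omega_0$ be the set of points of $\Omega$ whose orbit never meets the axis.

\begin{lemma}\label{cons}
We have $T(\Omega)\subset\Omega$, and every bounded set is mapped into $\Omega$ by some iterate of $T$. Preimages of null sets are null, so $\Omega\setminus\Omega_0$ is null. The map $T:\Omega_0\to\Omega_0$ is injective, and $m(T(E))=m(E)$ for every Borel set $E\subset\Omega_0$.
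\end{lemma}
\begin{proof}
By \eqref{coord}, $\|T(x)\|\le r-(1-a)$ if $r\ge1$, and $T(x)\in\Omega$ if $r<2$. Since $r<2$ on $\Omega$, the first assertion follows.

The derivative of $T$ has the radial eigenvalue $1$ and the tangential eigenvalue $1-1/r$. Hence $T$ is a local diffeomorphism where $r\notin\{0,1\}$, and preimages of null sets are null. Moreover, off the axis,
$$
|\det DT(x)|=|1-1/r|^{p-1}=\big(\eta(Tx)/\eta(x)\big)^{p-1},
$$
so $T$ preserves $m$ locally.

Finally, let $0<t<1$ and let $v$ be a unit vector. The preimages of $\mu+tv$ are $(1+t)v$ and $-(1-t)v$. They are at distance $2$, so at most one lies in $\Omega$.
\end{proof}

\begin{theorem}\label{collapse}
Let Assumption 1 hold.
\begin{itemize}
\item[(i)] Almost every point of $\Omega$ is recurrent or collapses. The collapsing points form a set of positive measure.
\item[(ii)] Let $a$ be Diophantine. For almost every collapsing point of $\R^p$,
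$$
\lim_{k\to\infty}\frac1k\log\eta_k=-\kappa,
$$
with $\kappa$ given by \eqref{kappa}. Moreover there is a phase $\Phi\in J$ such that $\xi_k$ is within $e^{-\kappa k}$ of $R^k(\Phi)$ on the circle for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We use Hopf's wandering set argument. The non-recurrent points of $\Omega_0$ are covered by the sets
$$
V=\{x\in U\cap\Omega_0:\ T^kx\notin U\text{ for all }k\ge1\},
$$
where $U$ runs through a countable base of open sets. By injectivity, the sets $T^k(V)$, $k\ge0$, are disjoint. Therefore $\int_V\sum_kg(T^kx)\,dm\le\int_\Omega g\,dm$ for every $g\ge0$.

By \eqref{m}, the function $1-|\cos\vartheta|$ is integrable on $\Omega$, and so is the indicator of the set $\{\ell\ge1,\ \dist(\xi,\{0,1\})<\ell^{-2}\}$. Also $1-|\cos\vartheta|\ge\eta^2/8$ on $\Omega$. Thus almost every non-recurrent point satisfies
\begin{equation}\label{typ}
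\sum_k(1-|\cos\vartheta_k|)<\infty,\qquad \ell_k\to\infty,\qquad \dist(\xi_k,\{0,1\})\ge\ell_k^{-2}\ \text{ for large }k.
\end{equation}
In particular it collapses.

If $v\perp\mu$ and $t>0$ is small, both preimages of $\mu+tv$ lie outside $\overline\Omega$. Hence $\Omega\setminus T(\Omega)$ has interior points, and these are not recurrent.

(ii) By Lemma \ref{cons} it suffices to treat points of $\Omega_0$ that satisfy \eqref{typ}. Put $\psi(\xi)=\log|1-1/|\xi||$. Direct integration gives $\int_J\log||\xi|-1|\,d\xi=-2$ and $\int_J\log|\xi|\,d\xi=2\kappa-2$, so
\begin{equation}\label{mean}
\frac12\int_J\psi=-\kappa .
\end{equation}
Since $0\le r_j-|\xi_j|\le e^{-\ell_j}$, formulas \eqref{coord} and \eqref{typ} give, for large $j$,
\begin{equation}\label{step}
\ell_{j+1}-\ell_j=-\psi(\xi_j)+o(1),\qquad |\psi(\xi_j)|\le2\log\ell_j+O(1),\qquad 1-|\cos\vartheta_j|\le\ell_j^4e^{-2\ell_j}.
\end{equation}

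Take $k$ large and let $n=\lfloor\sqrt{\ell_k}\rfloor$. By \eqref{step} and induction, $\ell_k/2\le\ell_j\le2\ell_k$ for $k\le j\le k+n$. On the circle, the distance from $\xi_{j+1}$ to $R(\xi_j)$ is $1-|\cos\vartheta_j|$. Hence $\xi_k,\dots,\xi_{k+n-1}$ are within $1/n$ of an orbit of $R$.

At these points $\psi$ equals its truncation at the levels $\pm3\log\ell_k$, which has variation $O(\log n)$. Lemma \ref{koksma} and \eqref{mean} yield $\ell_{k+n}-\ell_k=n(\kappa+o(1))$. Summing over consecutive blocks, we get $\ell_k/k\to\kappa$ along their endpoints. Within a block $\ell$ changes by $O(\sqrt k\log k)$, so the whole sequence converges.

Finally, $R^{-k}(\xi_k)$ converges on the circle to some $\Phi$, with error at most $\sum_{j\ge k}\ell_j^4e^{-2\ell_j}$. This is at most $e^{-\kappa k}$ for large $k$.
\end{proof}

\begin{remark}
(i) On the axis, for irrational $a$, the control takes its two values with frequencies $(1\pm a)/2$. The rate $\kappa$ is the relative entropy of this distribution with respect to a fair coin.

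(ii) If $x/r$ is replaced by $\varphi(r)x/r$, the computation in Lemma \ref{cons} shows that $m$ is locally multiplied by $|1-\varphi'(r)|$. Thus $\Sign_\delta$ can contract $m$ only inside its boundary layer.

(iii) Orbits are bounded, so the time average of the scaled control is $\mu$. Along orbits that avoid the discontinuities, its variance is $1-a^2$ for $\Sign$ and $p-a^2$ for $\sign$. In this sense $\Sign$ does chatter less, as observed in \cite{AL}.
\end{remark}

\section{Transversal chattering}
For each unit vector $v\perp\mu$, the points
\begin{equation}\label{cycle}
x_\pm=\tfrac12\big(\mu\pm\sqrt{1-a^2}\,v\big)
\end{equation}
have norm $1/2$. Hence $T(x_\pm)=\mu-x_\pm=x_\mp$.

\begin{theorem}\label{stable}
Let Assumption 1 hold. The $2$-cycle \eqref{cycle} is stable if and only if $a\ne1/2$. In particular, for $a\neq1/2$ the recurrent points form a set of positive measure.
\end{theorem}
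\begin{proof}
Near the cycle, the direction of the component of $x_k$ orthogonal to $\mu$ is reversed at each step. It therefore suffices to study the corresponding fixed point of the map $S:(\xi_k,\eta_k)\mapsto(\xi_{k+1},\eta_{k+1})$. This map is analytic there and preserves $d\xi\wedge d\ell$.

Put $c_k=\cot\vartheta_k$. For $r_k<1$, \eqref{coord} gives $c_k+c_{k+1}=a/\eta_{k+1}$ and $\eta_k+\eta_{k+1}=\sin\vartheta_k$. So $(c_{k-1},c_k)$ are analytic coordinates, in which $S$ is the recurrence
\begin{equation}\label{rec}
\frac a{c_{k-1}+c_k}+\frac a{c_k+c_{k+1}}=\frac1{\sqrt{1+c_k^2}}.
\end{equation}
Let $b=a^2$, write $c_k=a(1+z_k)/\sqrt{1-b}$, and set $(\Lambda z)_t=(z_{t-1/2}+z_{t+1/2})/2$. Then \eqref{rec} reads $\Lambda[(1+\Lambda z)^{-1}]=(1+2bz+bz^2)^{-1/2}$. Up to terms of order four, this is
\begin{equation}\label{exp}
(\Lambda^2-b)z=\Lambda[(\Lambda z)^2]-\frac{b(3b-1)}2z^2-\Lambda[(\Lambda z)^3]+\frac{b^2(5b-3)}2z^3 .
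\end{equation}
The operator $\Lambda$ multiplies a harmonic of frequency $\alpha$ by $\cos(\alpha/2)$. The eigenvalues of the fixed point are thus $e^{\pm i\alpha}$ with $\alpha=2\arccos a$. Resonances of order at most four occur only for $b=1/4$ and $b=1/2$.

\medskip
\noindent\emph{Case 1: $b\notin\{1/4,1/2\}$.} Use the coordinate $w=\varepsilon e^{i\phi}$ of Lemma \ref{kam}(i), scaled and rotated so that
$$
z=\varepsilon\cos\phi+\varepsilon^2(A_0+A_2\cos2\phi+A_2'\sin2\phi)+O(\varepsilon^3).
$$
Up to an error $O(\varepsilon^4)$ in $w$, one step adds $\alpha+\tau\varepsilon^2$ to $\phi$. The terms of order $\varepsilon^2$ in \eqref{exp} give $A_2'=0$ and
\begin{equation}\label{two}
(1-b)A_0=\tfrac34b(1-b),\qquad (4b-1)(b-1)A_2=\tfrac14b(b-1).
\end{equation}
Now compare the coefficients of $\varepsilon^3\cos\phi$. The cubic part of $z$ does not contribute, because $\Lambda^2-b$ annihilates first harmonics at leading order. We obtain
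$$
-\frac{\tau\sin\alpha}2=3b(1-b)A_0-\frac{b(1-b)}2A_2-\frac{15}8b^2(1-b)=\frac{b^2(1-b)(3b-1)}{2(4b-1)}.
$$
If $b\ne1/3$, then $\tau\ne0$ and the point is stable.

If $b=1/3$, then $e^{i\alpha}=(-1+2\sqrt2\,i)/3$. This number is algebraic but is not an algebraic integer, so it is not a root of unity. Baker's lower bound for linear forms in logarithms \cite[Theorem 3.1]{Ba} then shows that $\alpha/2\pi$ is Diophantine, and Lemma \ref{kam}(ii) applies.

\medskip
\noindent\emph{Case 2: $b=1/4$.} Place the fixed point at the origin and let $D=DS(0)$, so that $D^3=I$. Suppose that $S^3$ has no quadratic terms. Then $\frac13\sum_{j=0}^2D^{-j}S^j$ conjugates $S$ to $D$ up to terms of order three. The computation leading to \eqref{two} therefore applies, but its second equation has no solution. Hence the function $G$ of Lemma \ref{kam}(iii) begins with a nonzero cubic form. It has no extremum, and the point is unstable.

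\medskip
\noindent\emph{Case 3: $b=1/2$.} We claim that for $b\ge1/2$ close to $1/2$, the recurrence has no nonzero $4$-periodic solution $z$ in a neighborhood of $0$ independent of $b$. Write
$$
(z_1,z_2,z_3,z_4)=(U+X,\ V+Y,\ U-X,\ V-Y).
$$
Add the equations at the sites $1,3$, and those at the sites $2,4$. By the implicit function theorem and symmetry, the two sums determine $U=W(X^2,Y^2,b)$ and $V=W(Y^2,X^2,b)$ with $W$ analytic. The two differences then become
$$
X\,\Gamma(X^2,Y^2,b)=0,\qquad Y\,\Gamma(Y^2,X^2,b)=0,
$$
with $\Gamma$ analytic. From \eqref{exp}, up to terms of order two in $(s,t,b-\frac12)$,
$$
W(s,t,b)=\frac s2+\frac t4,\qquad \Gamma(s,t,b)=b-\frac12+\frac{s-t}{16}.
$$
For $b\ge1/2$ this excludes solutions in which exactly one of $X,Y$ is nonzero. If both are nonzero, subtracting the two equations $\Gamma=0$ gives $(X^2-Y^2)(\frac18+o(1))=0$. Then $U=V$, and up to a shift the sequence $(c_k)$ is $c,c,c',c'$ with $c\ne c'$.

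Since $\xi_k$ is periodic, the two values of $\cos\vartheta_k$ are $a\pm t$ for some small $t\ne0$. By \eqref{rec},
$$
\frac a{c+c'}=\frac{(a\pm2t)\sqrt{1-(a\pm t)^2}}{2(a\pm t)}
$$
for both signs. Equating the squares of the two right-hand sides and clearing denominators gives
$$
(1-2b)(b-2t^2)=2t^4 .
$$
This is impossible for $b\ge1/2$ and small $t\ne0$, which proves the claim.

For $b$ slightly above $1/2$, the fixed point of $S^4$ is elliptic and has index $1$. By the claim and homotopy invariance, it is isolated and has index $1$ for $b=1/2$ as well. So $\nabla G$ has an isolated zero of index $1$. At an isolated critical point of an analytic function of two variables, the index of the gradient is $1-n/2$, where $n$ is the number of half-branches of the level set through the point. Thus $n=0$, the extremum is strict, and Lemma \ref{kam}(iii) gives stability.

\medskip
Points near a stable cycle do not collapse, so the last assertion follows from Theorem \ref{collapse}(i).
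\end{proof}

When the gain is large compared with the disturbance, the transversal regime fills most of $\Omega$. Let
$$
\mathcal I(x)=r(1-r)\sin^2\vartheta .
$$
This function is positive exactly on the open unit ball with the axis removed.

\begin{theorem}\label{small}
Let Assumption 1 hold. For every $\varepsilon>0$ there is $a_0>0$ such that, if $a<a_0$ and $\mathcal I(x_0)\ge2\varepsilon$, then $|\mathcal I(x_k)-\mathcal I(x_0)|\le\varepsilon$ for all $k$. Consequently, the volume of the set of collapsing points in $\Omega$ tends to $0$ as $a\to0$.
\end{theorem}
\begin{proof}
On compact subsets of $\{\mathcal I>0\}$, the map $S$ is analytic in $(r,\vartheta,a)$ for small $a$, and
$$
S(r,\vartheta)=\Big(1-r-a\cos\vartheta,\ \pi-\vartheta-\frac{a\sin\vartheta}{1-r}\Big)+O(a^2).
$$
Hence $\mathcal I\circ S=\mathcal I+O(a)$, and $S^2$ agrees up to $O(a^2)$ with the time-$a$ map of
$$
\dot r=2\cos\vartheta,\qquad \dot\vartheta=\Big(\frac1{1-r}-\frac1r\Big)\sin\vartheta .
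$$
This flow preserves $\mathcal I$. Since $\log\mathcal I$ is strictly concave in $(r,\vartheta)$, the level sets with $0<\mathcal I<1/4$ are nested closed orbits. The substitution $2r=1+\sqrt{1-4\mathcal I}\,\sin t$ shows that their period is
$$
\int_0^{\pi/2}\sqrt{1-(1-4\mathcal I)\sin^2t}\;dt ,
$$
which has positive derivative in $\mathcal I$. So $S^2$ has the form required in Lemma \ref{twist}. A curve around the center and its image enclose the same finite area $\int d\xi\,d\ell$, and therefore they intersect.

Apply Lemma \ref{twist} to finitely many thin annuli. For small $a$, every subinterval of $[\varepsilon,1/4]$ of length $\varepsilon/2$ then contains the range of $\mathcal I$ on some invariant curve of $S^2$. The regions bounded by these curves are invariant, so $|\mathcal I(x_{2k})-\mathcal I(x_0)|\le\varepsilon/2$. The odd iterates add an error $O(a)$.

Finally, $\eta$ is bounded below on $\{\mathcal I\ge\varepsilon\}$, and $\Omega$ tends to the unit ball as $a\to0$.
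\end{proof}

\section{Chaotic bursts}
We say that a sequence $(x_k)$ \emph{bursts with gaps} $\nu_0,\nu_1,\dots$ if $\eta_k>1/2$ at the times $k=0,\ \nu_0,\ \nu_0+\nu_1,\dots$ and $\eta_k<1/10$ at all other times. Let $\Sigma_\varepsilon=\{x:\varepsilon\le\|x\|\le3\}$.

\begin{theorem}\label{chaos}
Let Assumption 1 hold and let $a$ be Diophantine. There is an infinite set $\mathcal N$ of positive integers such that the following statements hold.
\begin{itemize}
\item[(i)] For every sequence $(\nu_j)$ in $\mathcal N$, some orbit of $T$ bursts with gaps $(\nu_j)$.
\item[(ii)] For every finite $\mathcal N_0\subset\mathcal N$ there is $\varepsilon>0$ with the following property. Let $g_k:\Sigma_\varepsilon^{k+1}\to\R^p$ be continuous with $\|g_k\|\le\varepsilon$. For every sequence $(\nu_j)$ in $\mathcal N_0$, the recursion
$$
x_{k+1}=T(x_k)+g_k(x_0,\dots,x_k)
$$
has a solution in $\Sigma_\varepsilon$ that bursts with gaps $(\nu_j)$.
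\item[(iii)] Every open set that meets the collapsing set in positive measure contains a point with $\eta_k>1/2$ for infinitely many $k$. In particular, the collapsing set has empty interior.
\end{itemize}
\end{theorem}

The mechanism has three stages. The map $T$ sends the unit sphere to the single point $\mu$. The orbit of $\mu$ then comes arbitrarily close to the origin. Finally, $T$ blows the origin up to the sphere $\partial\Omega$, which crosses the unit sphere.

For the rest of the proof $a$ is Diophantine. The orbit of $\mu$ has coordinates $\zeta_k=R^{k-1}(a)\in J$, $k\ge1$. Since $\zeta_k-ka\in\Z$,
\begin{equation}\label{dio}
|\zeta_k|\ge\gamma k^{-\sigma}.
\end{equation}
Let $\mathcal X$ be the set of points whose orbit avoids the origin. It is forward invariant, and all iterates of $T$ are continuous on it. An orbit that starts off the axis can reach the axis only at $\mu$. Thus $\mathcal X$ contains every point off the axis.

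Call $n$ \emph{good} if $\zeta_n>0$ and $\zeta_j\notin(0,2\zeta_n)$ for all $j<n$. Put $\rho=a^2/8$ and
$$
\mathcal A=\{x:\ 1-\rho\le r\le1,\ \|x-\mu\|\le1+\rho\},\qquad Q=\{x\in\mathcal A:\ \|x-\mu\|\ge1-\rho\}.
$$
The identity $2a\xi=r^2+a^2-\|x-\mu\|^2$ gives $\cos\vartheta\ge a/4$ on $\mathcal A$ and $\xi\le5/8$ on $Q$. As $r\ge7/8$, it follows that $\eta>1/2$ on $Q$. For $x\in\mathcal A$ let $s(x)=(1-r)\cos\vartheta\ge0$.

\begin{lemma}\label{shadow}
There are infinitely many good $n$, and $\zeta_n\to0$ along them. There are constants $C_1,C_2$ such that, for all large good $n$ and all $x_0\in\mathcal A$ with $s=s(x_0)\le\frac32\zeta_n$,
\begin{equation}\label{sh}
\eta_k\le C_1se^{-\kappa k/2},\qquad |\xi_k-\zeta_k+s|\le C_2s^2\qquad(1\le k\le n).
\end{equation}
\end{lemma}
\begin{proof}
Let $n_1<n_2<\cdots$ be the times at which $\zeta_k$ attains a new least positive value. These values $t_i=\zeta_{n_i}$ decrease to $0$, and every good time is some $n_i$. If $n_i$ is not good, then $0<2t_i-t_{i-1}<t_i$. This number equals $\zeta_{2n_i-n_{i-1}}$, so $n_{i+1}-n_i\le n_i-n_{i-1}$. If only finitely many times were good, the differences $n_{i+1}-n_i$ would be bounded. Then $t_i-t_{i+1}\ge\dist((n_{i+1}-n_i)a,\Z)$ would be bounded below by a positive constant, which is impossible.

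By \eqref{mean} and dominated convergence, we can fix $\Delta>0$ such that
$$
\Theta(\zeta)=\frac{\big||\zeta|-1\big|+\Delta}{\max\{|\zeta|/5,\ |\zeta|-\Delta\}}\qquad\text{satisfies}\qquad\frac12\int_J\log\Theta<-\frac\kappa2 .
$$
By \eqref{dio}, the function $\log\Theta$ agrees at $\zeta_1,\dots,\zeta_k$ with a truncation of variation $O(\log k)$. Lemma \ref{koksma} then gives a constant $C_0$ with
$$
\prod_{j<k}\Theta(\zeta_j)\le C_0e^{-\kappa k/2}\qquad(k\ge1).
$$
Set $C_1=4C_0/a$ and $C_2=25C_1^2\sum_{j\ge1}e^{-\kappa j}\zeta_j^{-2}$, which is finite by \eqref{dio}. Take a good $n$ so large that $\frac32C_2\zeta_n\le\frac1{15}$ and $(\frac85+\frac32C_1)\zeta_n\le\Delta$.

We have $\xi_1=\zeta_1-s$ and $\eta_1=(1-r_0)\sin\vartheta_0\le4s/a$, so \eqref{sh} holds for $k=1$. Suppose that it holds for all $j<k$, where $k\le n$. For these $j$ we have $0\le\zeta_j-\xi_j\le\frac85\zeta_n$. Since $n$ is good, $\xi_j$ has the sign of $\zeta_j$, and $r_j\ge|\xi_j|\ge|\zeta_j|/5$. Also $|r_j-|\zeta_j||\le|\xi_j-\zeta_j|+\eta_j\le\Delta$.

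Hence $|1-1/r_j|\le\Theta(\zeta_j)$, and the bound on $\eta_k$ follows from \eqref{coord}. Moreover $\zeta_{j+1}=\zeta_j+a-\sign\zeta_j$, so
$$
|\xi_k-\zeta_k+s|\le\sum_{j=1}^{k-1}(1-|\cos\vartheta_j|)\le\sum_{j=1}^{k-1}\frac{\eta_j^2}{\xi_j^2}\le C_2s^2 .
$$
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
We build a topological horseshoe by stretching paths, in the manner of \cite{KY}. Let $D_n=\{x\in\mathcal A:\frac12\zeta_n\le s(x)\le\frac32\zeta_n\}$, and let $n\to\infty$ through good times. By \eqref{sh}, uniformly for $x_0\in D_n\cap\mathcal X$,
$$
\xi_n=\zeta_n-s(x_0)+o(\zeta_n),\qquad\eta_n=o(\zeta_n).
$$
Thus $r_n\to0$. The direction $x_n/r_n$ tends to $\mu/a$ when $s(x_0)=\frac12\zeta_n$, and to $-\mu/a$ when $s(x_0)=\frac32\zeta_n$. In these two cases $r_{n+1}$ tends to $1-a$ and $1+a$ respectively. Consequently, for all large good $n$ and all $x_0\in D_n\cap\mathcal X$,
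\begin{equation}\label{cross}
\left\{\begin{array}{l}
0<r_k<2\ \text{ and }\ \eta_k<1/10\quad\text{for }1\le k\le n,\\[1mm]
1-\rho<\|x_{n+1}-\mu\|<1+\rho,\\[1mm]
r_{n+1}<1-\rho\ \text{ if }s(x_0)=\frac12\zeta_n,\qquad r_{n+1}>1\ \text{ if }s(x_0)=\frac32\zeta_n .
\end{array}\right.
\end{equation}
Let $\mathcal N$ consist of the numbers $n+1$, where $n$ is good and so large that \eqref{cross} holds and $\frac32\zeta_n<\rho a/4$.

(i) A \emph{crossing} is a path in $Q$ that joins $\{r=1\}$ to $\{r=1-\rho\}$. Since $p\ge2$, there are crossings on $\partial\Omega$. Along a crossing, $s$ goes from $0$ to at least $\rho a/4$. For $n+1\in\mathcal N$, a crossing therefore has a subpath in $D_n\cap Q$ that joins $s=\frac12\zeta_n$ to $s=\frac32\zeta_n$. By \eqref{cross}, the image of this subpath under $T^{n+1}$ contains a crossing.

Start from any crossing and repeat this step with $n+1=\nu_0,\nu_1,\dots$. We get nested compact parameter intervals. Any common point gives an orbit that bursts with gaps $(\nu_j)$.

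(ii) The sets $D_n\cap Q$ with $n+1\in\mathcal N_0$ are compact and contained in $\mathcal X$, and the inequalities \eqref{cross} are strict. For small $\varepsilon$ they therefore hold, with $r_k>\varepsilon$, for all sequences with $x_0\in D_n\cap Q$ and $\|x_{k+1}-T(x_k)\|\le\varepsilon$. As long as a solution of the perturbed recursion stays in $\Sigma_\varepsilon$, it depends continuously on its initial point. The construction in (i) now applies unchanged.

(iii) It suffices to consider a ball $U$ that is disjoint from the axis and meets the collapsing set in positive measure. Call a point \emph{typical} if it satisfies the conclusions of Theorem \ref{collapse}(ii).

The typical points with a given phase $\Phi$ form a null set. To see this, let $E_n$ be the set of points of $\Omega_0$ such that, for all $k\ge n$, we have $\ell_k\le2\kappa k$ and $\xi_k$ is within $e^{-\kappa k}$ of $R^k(\Phi)$. By \eqref{m} and Lemma \ref{cons},
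$$
m(E_n)=m(T^kE_n)=O(ke^{-\kappa k})\to0 .
$$
So the sets $E_n$ and all their preimages are null.

Hence $U$ contains typical points $x,x'$ with phases $\Phi\ne\Phi'$. A nontrivial rotation of the arc $(1,1+a)$ meets the complementary open arc $(a-1,1)$. Since the orbits of $R$ are dense, there are arbitrarily large $k$ for which $R^k(\Phi)$ lies in a fixed compact part of the first arc and $R^k(\Phi')$ in a fixed compact part of the second. For large such $k$ we have $T^k(U)\subset\Omega$ and $\|T^kx'\|<1<\|T^kx\|$.

The path $T^k([x,x'])$ thus has a subpath in $\mathcal A\cap\mathcal X$ along which $s$ goes from $0$ to a positive value. By \eqref{cross} with a large good $n$, a further iterate contains a crossing. We conclude as in (i).
\end{proof}

For each Diophantine $a_0\in(0,1)$, choose a set $\mathcal N_0$ with two elements and the corresponding $\varepsilon$ from Theorem \ref{chaos}(ii). Let $\mathcal G$ be the union of the intervals $\{a\in(0,1):|a-a_0|<\varepsilon/2\}$. The set $\mathcal G$ is open and has full measure in $(0,1)$.

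\begin{corollary}\label{entropy}
Let Assumption 1 hold with $a\in\mathcal G$. Then $T$ has positive topological entropy on a compact forward invariant set that does not contain the origin.
\end{corollary}
\begin{proof}
The map $T$ differs by a constant of norm less than $\varepsilon/2$ from the map with the same axis and ratio $a_0$. The set of points whose orbit stays in $\Sigma_\varepsilon$ is compact and forward invariant. Let $\nu=\max\mathcal N_0$. By Theorem \ref{chaos}(ii), this set contains $2^j$ orbits, any two of which are at least $2/5$ apart at some time $k\le j\nu$. The entropy is therefore at least $(\log2)/\nu$.
\end{proof}

\section{Applications and examples}
We first return to \eqref{plant} and \eqref{obs}. The next assumption is taken from \cite{AL}, and the one after it is our additional restriction.\\

\noindent\textbf{Assumption 2:} The operator $\mathcal F$ is monotone and $f_1$ is $L_1$-Lipschitz in $\chi$. There are $P=P^T>0$, $\epsilon_0>0$ and a matrix function $H$ such that
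$$
P(A-LF)+(A-LF)^TP+L_1P^2+(L_1+\epsilon_0)I\le0,\qquad B^TP=C-KF,\qquad f_2^TP=HF.
$$
\textbf{Assumption 3:} The output is normalized: $FP^{-1}F^T=I_p$, with $p\ge2$. The inputs $u,\theta$ are constant, and the plant rests at an equilibrium $\chi^*$. This equilibrium is regular, meaning that $\mathcal F$ is single-valued and Lipschitz near $C\chi^*$.

\begin{theorem}\label{observer}
Let Assumptions 2 and 3 hold, and suppose that the norm of $\mu=-H(\chi^*,u)^T\theta/\beta$ belongs to $\mathcal G$. There are integers $\nu<\nu'$ and $h_0>0$ with the following property. For every step $0<h<h_0$ and every sequence in $\{\nu,\nu'\}$, the explicit Euler scheme for \eqref{obs} has a solution whose scaled output error $e_{y,k}/(h\beta)$ bursts with these gaps.
\end{theorem}
\begin{proof}
The error $e_k=\tilde\chi_k-\chi^*$ satisfies
$$
e_{k+1}=e_k+h\Psi(e_k)+h\beta P^{-1}F^T\big(\mu-\Sign(Fe_k)\big),
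$$
where
$$
\Psi(e)=(A-LF)e-B\big[\mathcal F(C\chi^*+B^TPe)-\mathcal F(C\chi^*)\big]+f_1(\chi^*+e,u)-f_1(\chi^*,u).
$$
Near $0$ the map $\Psi$ is Lipschitz, with $\Psi(0)=0$. Assumption 2 gives $2\langle P\Psi(e),e\rangle\le-\epsilon_0\|e\|^2$ there. For small $h$, the map $\Psi_h(v)=\Psi(h\beta v)/(h\beta)$ has the same properties, with the same constants, on any prescribed ball.

The matrix $\Pi=I-P^{-1}F^TF$ is the $P$-orthogonal projection onto $\ker F$. Put $v_k=e_k/(h\beta)$, $x_k=Fv_k$ and $w_k=\Pi v_k$. Then $v_k=P^{-1}F^Tx_k+w_k$, and for $x_k\neq0$,
$$
x_{k+1}=T(x_k)+hF\Psi_h(v_k),\qquad w_{k+1}=w_k+h\Pi\Psi_h(v_k).
$$
If $\|x_k\|\le3$ and $v_k$ lies in the prescribed ball, Young's inequality gives
$$
\langle Pw_{k+1},w_{k+1}\rangle\le(1-C_3h)\langle Pw_k,w_k\rangle+C_4h
$$
for small $h$, with $C_3,C_4>0$ independent of $h$ and of the ball.

Take $w_0=0$ and a sufficiently large ball. By induction, as long as $\|x_j\|\le3$ for $j<k$, we have $\langle Pw_k,w_k\rangle\le C_4/C_3$, and $w_k$ is a continuous function of $x_0,\dots,x_{k-1}$. Hence $hF\Psi_h(v_k)$ is a continuous perturbation of size $O(h)$, uniformly in $k$. Theorem \ref{chaos}(ii) and the definition of $\mathcal G$ finish the proof.
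\end{proof}

Thus a smaller step reduces the size of these bursts but does not remove them. Next we consider the approximation of \cite{AL}. For constants $M,N>0$ and a positive non-increasing guiding function $\delta$, it is
$$
\Sign_\delta(t,y)=\Big(1-\frac{\max\{0,\,1-\|y\|/\delta(t)\}}{(1+M\|y\|)^N}\Big)\frac y{\|y\|},\qquad \Sign_\delta(t,0)=0 .
$$
The solutions in Theorem \ref{observer} satisfy $\|e_{y,k}\|\ge\varepsilon h\beta$. They therefore also solve the scheme with $\Sign_\delta$, when started at any time at which $\delta(t)<\varepsilon h\beta$. For the model system, Theorem \ref{stable} determines how small $\delta$ may become.

\begin{corollary}\label{guide}
Let $\mu=d/\beta$ satisfy Assumption 1, let $\delta_\infty=\lim_{t\to\infty}\delta(t)$, and consider
$$
y_{k+1}=y_k+h\big(d-\beta\Sign_\delta(kh,y_k)\big).
$$
\begin{itemize}
\item[(i)] Suppose that $a\ne1/2$ and $\delta_\infty<h\beta/2$. For every $\varepsilon>0$ there is a nonempty open set of initial states for which the control $\beta\Sign_\delta$ eventually jumps by at least $2\sqrt{\beta^2-\|d\|^2}-\varepsilon$ at every step.
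\item[(ii)] If $\delta$ is eventually constant and $h\beta(1/\delta_\infty+MN)<2$, then every solution converges and the control tends to $d$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) From some time $k_0$ on, the scaled scheme coincides with $T$ near the cycle \eqref{cycle}. On this cycle the control jumps by $2\sqrt{\beta^2-\|d\|^2}$. Theorem \ref{stable} gives a suitable open set of states at time $k_0$. Each earlier step is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. The preimage at time $0$ is therefore open and nonempty.

(ii) The radial profile of $\Sign_\delta$ vanishes at $0$ and eventually has slope between $0$ and $1/\delta_\infty+MN$. The scheme is then gradient descent on a coercive convex function whose gradient has Lipschitz constant $\beta(1/\delta_\infty+MN)$. The hypothesis is the classical step size condition for its convergence.
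\end{proof}

\begin{example}
Take the data of \cite[Example 1]{AL} with the disturbance frozen at $t=0$, so that $d=(3,2,-1)^T$ and $\beta=40$. The ratio $a=\sqrt{14}/40$ is an algebraic irrational, so all three regimes occur. Here $\kappa\approx0.00438$. Asymptotically, a typical collapsing orbit needs about $526$ steps to divide its distance to the axis by ten.

That example uses $M=1$, $N=3$ and a guiding function with floor $10^{-3}$. By Corollary \ref{guide}, the chattering of the frozen system disappears for all initial states if $h\le4.98\cdot10^{-5}$. It persists on an open set if $h>5\cdot10^{-5}$, with control jumps close to $79.6$.
\end{example}

\begin{example}
In \eqref{plant} take $A=-I_3$, $B=C^T=(1,0,1)^T$, $F=(I_2\ \ 0)$, $f_1(\chi,u)=u$ and $f_2=F^T$. Let $\mathcal F$ be the scalar relay, $u=B$ and $\theta=(1,1)^T$. Assumptions 2 and 3 hold with $P=I$, $K=0$, $L=0$, $H=I$ and $\chi^*=(1,1,0)^T$. For every rational gain $\beta>\sqrt2$, the ratio $a=\sqrt2/\beta$ is Diophantine. By Theorem \ref{observer}, the discretized observer has chaotic bursts for all small steps, although the plant is at rest.
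\end{example}

\section{Conclusion and perspectives}
Under a constant nonzero disturbance smaller than the gain, the explicitly discretized $\Sign$ law preserves a measure in dimension at least two. Its control has a smaller variance than that of the componentwise law, but its dynamics are less regular. For almost every ratio of disturbance to gain, collapse onto a line, stable transversal oscillation and chaotic bursting all coexist.

Three questions remain open. We have not proved that the entropy is positive for every $a\in(0,1)$. We do not know whether the orbits with infinitely many bursts form a set of positive measure. Finally, Theorem \ref{chaos}(ii) covers only small variations of the disturbance and small departures from an isotropic gain, so general time-varying disturbances and general matrices $FP^{-1}F^T$ call for other arguments.

\begin{thebibliography}{99}
\bibitem{AB} V. Acary, B. Brogliato, Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems, \emph{Systems Control Lett.} 59 (2010), 284--293.
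\bibitem{AHL} S. Adly, J. Huang, B. K. Le, Sliding mode observers for set-valued Lur'e systems with uncertainties beyond observational range, arXiv:2402.06139.
\bibitem{AL} S. Adly, B. K. Le, Sliding mode observer for set-valued Lur'e systems and chattering removing, arXiv:2303.18052.
\bibitem{Ba} A. Baker, \emph{Transcendental Number Theory}, Cambridge University Press, 1975.
\bibitem{GY} Z. Galias, X. Yu, Euler's discretization of single input sliding-mode control systems, \emph{IEEE Trans. Automat. Control} 52 (2007), 1726--1730.
\bibitem{GK} P. Glendinning, P. Kowalczyk, Micro-chaotic dynamics due to digital sampling in hybrid systems of Filippov type, \emph{Physica D} 239 (2010), 58--71.
\bibitem{JKS} M. R. Jeffrey, G. Kafanas, D. J. W. Simpson, Jitter in dynamical systems with intersecting discontinuity surfaces, arXiv:1610.03976.
\bibitem{KY} J. Kennedy, J. A. Yorke, Topological horseshoes, \emph{Trans. Amer. Math. Soc.} 353 (2001), 2513--2530.
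\bibitem{KN} L. Kuipers, H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.
\bibitem{LL} A. Levant, M. Livne, Uncertain disturbances' attenuation by homogeneous MIMO sliding mode control and its discretization, \emph{IET Control Theory Appl.} 9 (2015), 515--525.
\bibitem{QXZ} S. Qu, X. Xia, J. Zhang, Dynamical behaviors of an Euler discretized sliding mode control systems, \emph{IEEE Trans. Automat. Control} 59 (2014), 2525--2529.
\bibitem{Ru} H. R\"ussmann, Stability of elliptic fixed points of analytic area-preserving mappings under the Bruno condition, \emph{Ergodic Theory Dynam. Systems} 22 (2002), 1551--1573.
\bibitem{SM} C. L. Siegel, J. K. Moser, \emph{Lectures on Celestial Mechanics}, Springer, 1971.
\bibitem{Si} C. Sim\'o, Stability of degenerate fixed points of analytic area preserving mappings, \emph{Ast\'erisque} 98--99 (1982), 184--194.
\bibitem{W} M. Welling, Herding dynamical weights to learn, \emph{Proc. 26th International Conference on Machine Learning} (2009), 1121--1128.
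\bibitem{YWGC} X. Yu, B. Wang, Z. Galias, G. Chen, Discretization effect on equivalent control-based multi-input sliding-mode control systems, \emph{IEEE Trans. Automat. Control} 53 (2008), 1563--1569.
\end{thebibliography}
\end{document}
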